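\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}{Question}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fid}{\mathsf{F}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
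\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Fl}{Fl}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal Learning of Local Lindbladians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the cost of learning all coefficients of a local Lindbladian from its time evolution. Consider $n$ qubits, a fixed locality $k\ge2$, local dynamical strength at most $\Lambda$, and at most $d$ dissipative terms on each qubit. The structure is unknown and the Hamiltonian may be dense. For $4\le d\le n^{0.49}$, accuracy $\eps$ and constant failure probability, the optimal experiment count and the optimal total evolution time are
\[
\Theta\Big(\frac{\Lambda^2}{\eps^2}\,d^2\log n\Big)
\qquad\text{and}\qquad
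\Theta\Big(\frac{\Lambda}{\eps^2}\cdot\frac{d^2}{\log(1+d/\log n)}\Big).
\]
Arad, Chen, Guo, Rebentrost and Yu obtained the factor $\widetilde O(d^{2k-2}\log n)$ for both resources. Lewis, Tang and Wright obtained $O(d^2\log n)$ when $d$ also bounds the degree of the Hamiltonian.

Each rate is attained by a polynomial-time algorithm that uses product inputs and single-qubit Pauli measurements, without ancillas or control. The lower bounds hold for adaptive learners with ancillas and quantum memory. The two resources thus obey different laws. For $d\le\log n$, the experiment count is quadratic in the degree and the evolution time is linear in it.
\end{abstract}

\tableofcontents

\section{Introduction}

To calibrate a quantum device, one has to infer its equation of motion from experiments. If the device is coupled to a memoryless environment, that equation is generated by a Lindbladian, whose Pauli expansion is
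\begin{equation}\label{eq:lind}
\cL(\rho)=\sum_{a\ne0}-\iu h_a[P_a,\rho]+\sum_{b,c\ne0}\gamma_{bc}\Big(P_b\rho P_c-\frac12\{P_cP_b,\rho\}\Big),
\qquad h_a\in\R,\quad\gamma\succeq0 .
\end{equation}
The numbers $h_a$ describe the coherent interactions and the matrix $\gamma$ describes the noise.

Arad, Chen, Guo, Rebentrost and Yu~\cite{ACG} studied the case in which every term acts on at most $k$ qubits, the terms on any one qubit have total strength at most $\Lambda$, and each qubit meets at most $d$ dissipative terms. For constant $d$, they learn all coefficients to error $\eps$ with $\widetilde O(\Lambda^2\eps^{-2}\log n)$ experiments and total evolution time $\widetilde O(\Lambda\eps^{-2}\log n)$. Both costs grow as $d^{2k-2}$, whereas their lower bounds involve neither $d$ nor $n$. Concurrent and later work~\cite{LTW,MBFR,CY} narrowed this gap without closing it for either resource.

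\begin{question}\label{q:N}
What is the optimal number of experiments, as a joint function of degree, system size, strength and accuracy?
\end{question}

The local learners of~\cite{ACG,LTW,MBFR} run each experiment for a time of about $1/\Lambda$, so their two costs are proportional. A learner is free, however, to use many more experiments of much shorter duration.

\begin{question}\label{q:T}
What is the optimal total evolution time? Is it the optimal experiment count divided by $\Lambda$?
\end{question}

We settle both questions up to constant factors for $d\le n^{0.49}$. The answer to the second half of Question~\ref{q:T} is no.

\subsection{Results}

\paragraph{Access model and resource measures.}
We use the model of~\cite{ACG}. An \emph{experiment} is one call to $e^{t\cL}$, for a time $t>0$ that the learner chooses classically. A general learner may keep ancillas, apply any operation between calls, and choose each time from earlier outcomes. It has some finite bound on its number of calls. The \emph{experiment count} and the \emph{total evolution time} are the worst-case number of calls and the worst-case sum of their times. A \emph{product experiment} prepares a product of Pauli eigenstates, makes one call, and measures every qubit in a uniformly random Pauli basis.

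\paragraph{Local Lindbladian learning.}
The support of the term $(b,c)$ is $\supp(b,c)=\supp(b)\cup\supp(c)$. We call $\cL$ \emph{$k$-local} if every nonzero term has support of size at most $k$. Let $\cL_S$ be the sum of the terms with support exactly $S$. The \emph{local dynamical strength} and the \emph{dissipative site degree} are
\[
\max_i\sum_{S\ni i}\|\cL_S^\dagger\|_{\infty\to\infty}
\qquad\text{and}\qquad
\max_i\big|\{(b,c):\gamma_{bc}\ne0,\ i\in\supp(b,c)\}\big| .
\]

\begin{problem}[Lindbladian learning~\cite{ACG}]\label{prob}
Fix $k=O(1)$. Let $d\ge1$, $0<\eps\le\Lambda$ and $0<\delta\le1/3$. An unknown $k$-local Lindbladian on $n$ qubits has local dynamical strength at most $\Lambda$ and dissipative site degree at most $d$. With probability at least $1-\delta$, estimate all $h_a$ and $\gamma_{bc}$ to error $\eps$.
\end{problem}

Throughout, $\ell=\ln(n/\delta)$.

\begin{theorem}[Upper bounds; see Theorems~\ref{thm:upN} and~\ref{thm:upT}]\label{thm:introup}
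Problem~\ref{prob} is solved by two algorithms with the following guarantees.
\begin{enumerate}
\item \emph{(Experiment count)} The first performs $O(\Lambda^2d^2\ell/\eps^2)$ experiments.
\item \emph{(Total evolution time)} The second has total evolution time
\[
O\Big(\frac{\Lambda}{\eps^2}\cdot\frac{d^2}{\ln(1+d/\ell)}\Big).
\]
\item \emph{(Time resolution)} The first uses $O(\log(2d\Lambda/\eps))$ distinct times, each $\widetilde\Theta(1/\Lambda)$. The second also uses inverse-polynomially short times.
\item \emph{(Experimental primitives)} Both use only product experiments, in $O(\log(2d\Lambda/\eps))$ rounds of classical adaptivity.
\item \emph{(Classical overhead)} The first runs in time $\mathrm{poly}(n,d,\Lambda/\eps,\log(1/\delta))$ and the second in time $\mathrm{poly}(n,d,\Lambda/\eps,1/\delta)$.
\end{enumerate}
\end{theorem}

The bounds in the first two items hide no logarithms.

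\begin{theorem}[Lower bounds; see Theorems~\ref{thm:lowN} and~\ref{thm:lowT}]\label{thm:introlow}
There are absolute constants $c,C>0$ such that, if $k\ge2$, $d\ge4$, $n\ge Cd^2$ and $\eps\le c\Lambda$, then every general learner for Problem~\ref{prob} has experiment count and total evolution time
\[
\Omega\Big(\frac{\Lambda^2}{\eps^2}\,d^2\ln\frac n{d^2}\Big)
\qquad\text{and}\qquad
\Omega\Big(\frac{\Lambda}{\eps^2}\cdot\frac{d^2}{\ln(1+d/\ell_0)}\Big),
\qquad\text{where }\ell_0=\ln\frac{n}{d^2\delta}.
\]
\end{theorem}

If $d\le n^{0.49}$, then $\ell_0\ge\ell/50$ and the two theorems meet.

\begin{corollary}[Optimal rates]
Fix $k\ge2$. For large $n$, $4\le d\le n^{0.49}$ and $\eps\le c\Lambda$, the optimal total evolution time for Problem~\ref{prob} is
\[
\Theta\Big(\frac{\Lambda}{\eps^2}\cdot\frac{d^2}{\ln\big(1+d/\ln(n/\delta)\big)}\Big)
\qquad\text{for every }\delta\le1/3 .
\]
The optimal experiment count is $\Theta(\Lambda^2d^2\eps^{-2}\log n)$ for $n^{-O(1)}\le\delta\le1/3$.
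\end{corollary}

For constant $\delta$, and in units of $\Lambda/\eps^2$, the optimal time is $\Theta(d\log n)$ when $d\le\log n$ and $\Theta(d^2/\log d)$ when $d\ge\log^2n$. Table~\ref{tab} lists the earlier bounds.

\begin{remark}[Short experiments are necessary]
A learner whose calls all last at least $\tau$ has total time at least $\tau$ times its experiment count. At resolution $\Omega(1/\Lambda)$ it therefore needs time $\Omega(\Lambda d^2\eps^{-2}\log n)$ in the range of the corollary. For growing $d$, this is more than the optimum.
\end{remark}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Source & Experiments & Evolution time & Comment\\
\midrule
\cite{ACG} & $\widetilde O(d^{2k-2}\log n)$ & $\widetilde O(d^{2k-2}\log n)$ & \\
\cite{LTW} & $O(d^2\log n)$ & $O(d^2\log n)$ & $d$ also bounds the Hamiltonian\\
\cite{ACG} & $\Omega(1)$ & $\Omega(1)$ & \\
\cite{LTW} & --- & $\Omega(d^2/\log d)$ & \\
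\cite{CY} & $\Omega(d)$ & $\Omega(\sqrt d)$ & $k\ge3$, restated in terms of $d$\\
This work & $\Theta(d^2\log n)$ & $\Theta\big(d^2/\log(1+d/\log n)\big)$ & $4\le d\le n^{0.49}$\\
\bottomrule
\end{tabular}
\caption{Bounds for constant $\delta$, in units of $\Lambda^2/\eps^2$ and $\Lambda/\eps^2$.}\label{tab}
\end{table}

\subsection{Related work}

\paragraph{Hamiltonian learning.}
Haah, Kothari and Tang~\cite{HKT} learn bounded-degree Hamiltonians from $O(\eps^{-2}\log n)$ experiments by inverting a cluster expansion. With control, the evolution time can be reduced to order $1/\eps$~\cite{HTFS}, even if the structure is unknown~\cite{BLMT}. Such a scaling is impossible for dissipative rates~\cite{ACG}.

\paragraph{Lindbladian learning.}
Stilck Fran\c ca et al.~\cite{FMD} estimate generators by combining classical shadows~\cite{HKP} with polynomial interpolation. Arad et al.~\cite{ACG} follow this route and add a local Fourier inversion, which we also use. Generators without locality are treated in~\cite{IRG,RIG,ZG,CY}.

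The closest work is that of Lewis, Tang and Wright~\cite{LTW}. They prove the bounds in Table~\ref{tab} and leave the joint dependence on $d$ and $n$ open. Their algorithm is non-adaptive, controls a stronger sitewise $\ell^1$ error and tolerates small tails, but its degree parameter counts Hamiltonian terms too. M\"obus et al.~\cite{MBFR} obtain a similar upper bound up to logarithms. Our hard instances have total degree at most $d+1$, so our rates are also optimal for entrywise learning under a bound on the total degree.

We use several ideas from these two papers. Thresholding local Fourier coefficients before inverting them appears in both. The star-shaped hard instances, their reduction to coherent states and the use of moment matching are from~\cite{LTW}.

Chen and Yu~\cite{CY} show that $\widetilde O(n^2\Lambda^2/\eps^2)$ experiments and time $\widetilde O(n\Lambda/\eps^2)$ suffice without any degree bound, using global Clifford probes. They match this for $k\ge3$ with instances of degree $\Theta(n^2)$, which they analyze through dilations with scalar overlaps. Lemma~\ref{lem:coherent} uses the same device.

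\paragraph{Statistical estimation.}
Counting flips of product states to estimate Pauli error rates is due to Flammia and O'Donnell~\cite{FO}. Positivity is used to locate coefficients in~\cite{CY}. Our correction for unobserved jumps is modeled on estimators for unseen species~\cite{OSW,WY}. Our experiment-count lower bound follows the second-moment argument for sparse linear functionals in Gaussian noise~\cite{CCT}, applied to a signed variant of the classical simulation method of~\cite{DKG}.

\subsection{Technical overview}

\paragraph{Estimating the generator without interpolation.}
We first estimate the local entries of the Pauli transfer matrix (PTM) of $\cL$. A finite difference at time $t=\Theta(1/\Lambda)$ measures $\cL$ exactly, but on the time average of the evolved state instead of on the input. Its bias is therefore $\cL$ applied to the difference of these two states. We show that, on local observables, this difference equals a signed mixture of product states of total weight at most $1/4$. The bias can then be measured in the same way, with that mixture as input. The weights shrink geometrically, so all rounds together cost a constant times the first. We find the mixture by a linear program that fits a surrogate generator to the data. The surrogate need not be close to $\cL$, and no degree bound is used.

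\paragraph{De-aliasing.}
Local Fourier inversion returns a coefficient plus a sum of aliases, of which $O(d)$ are nonzero. Estimating each of them to error of order $\eps/d$ gives the optimal experiment count.

\paragraph{De-aliasing by counting jumps.}
An alias comes with a jump on qubits outside the region under study. In very short experiments such jumps are seen with almost no false alarms, so the sum over $O(d)$ observed aliases can be estimated with variance linear in $d$. Some aliases are never observed. By positivity of $\gamma$, an alias with expected jump count $\lambda$ in time $T$ has size $O(\sqrt{\lambda\Lambda/T})$. We weight each alias by a function of its count, chosen so that the fraction missed on average is $e^{-\lambda}\sin(\sqrt{\kappa\lambda})/\sqrt{\kappa\lambda}$. The total error is then
\[
O\Big(\sqrt{\Lambda/T}\,\big(d/\sqrt\kappa+e^{\kappa/2}\sqrt{d\ell}\big)\Big),
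\]
and the choice $\kappa=\frac12\ln(1+d/\ell)$ gives the optimal time.

\paragraph{Lower bounds.}
For the experiment count, we hide a field on one qubit in its couplings to $\Theta(d)$ unknown partners. We write each call as a random unitary with a signed weight. The second moments of the weights can be made independent of the duration of the call, which lets a $\chi^2$-type argument handle adaptive learners. For the evolution time, we place two nearly indistinguishable priors on each of many disjoint stars. The learner must be right on all of them, and a tensor-power bound turns this into the dependence on $\ln(n/\delta)$.

\subsection{Discussion}

The following questions are not settled here.
\begin{enumerate}
\item \textbf{Large degree.} Theorems~\ref{thm:introup} and~\ref{thm:introlow}, together with~\cite{CY}, give the optimal time $\widetilde\Theta(\min\{d^2,n\}\Lambda/\eps^2)$ for all $d\ge4$ and $k\ge2$, at constant $\delta$. We do not determine the experiment count for general $d\gg\sqrt n$, or for superpolynomially small $\delta$.
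\item \textbf{The trade-off between the resources.} Our time-optimal algorithm performs polynomially many experiments. How many does it really need?
\item \textbf{Adaptivity and computation.} Adaptivity serves only to remove a polylogarithmic factor (Remark~\ref{rem:nonadaptive}). It also raises the classical cost to $n^{O(k)}$, against about $n^k$ in~\cite{ACG}. We do not know whether either is necessary.
\end{enumerate}

\section{Background}

\subsection{Notation}

Implicit constants depend only on $k$, and $C$ denotes a sufficiently large constant of this kind. Matrix norms are Schatten norms. The Hermitian Pauli operators $P_a$ are labeled by $a\in\mathbb F_2^{2n}$, with $P_0=I$, and $\wt$ is the size of the support. If $b$ and $e$ have disjoint supports, then $P_{b\oplus e}=P_bP_e$.

\subsection{Product experiments}

Let $\Sigma$ be the set of the six single-qubit Pauli eigenstates. For $s\in\Sigma^n$, let $\rho_s$ be the corresponding product state, and put
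\[
\hat\rho_s=\bigotimes_i(3\rho_{s_i}-I),\qquad f_v(s)=\tr(P_v\rho_s)\in\{0,\pm1\}.
\]
Then $\tr(P_v\hat\rho_s)=3^{\wt(v)}f_v(s)$, and $\E[f_v(s)f_w(s)]=3^{-\wt(w)}\one[v=w]$ for uniform $s$. For a single-qubit operator $X$, one checks on the Pauli basis that
\begin{equation}\label{eq:frame}
\frac13\sum_{s\in\Sigma}\tr(X\rho_s)\hat\rho_s=\frac13\sum_{s\in\Sigma}\tr(X\hat\rho_s)\rho_s=X,
\qquad
\frac16\sum_{s\in\Sigma}\hat\rho_sX\rho_s=\frac{\tr X}2\,I .
\end{equation}
Measuring a state $\sigma$ in random Pauli bases gives the outcome $o\in\Sigma^n$ with probability $3^{-n}\tr(\rho_o\sigma)$. Hence $\E\hat\rho_o=\sigma$.

\subsection{Pauli transfer matrix and local Fourier inversion}

The PTM generator has entries $L_{vw}=2^{-n}\tr(P_v\cL(P_w))$. The $\chi$-matrix is defined by $\cL(X)=\sum_{b,c}\chi_{bc}P_bXP_c$. The operator $\sum\gamma_{bc}P_cP_b$ is Hermitian, so \eqref{eq:lind} gives
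\begin{equation}\label{eq:chi}
h_a=-\im\chi_{a0},\qquad\gamma_{bc}=\chi_{bc}\qquad(a,b,c\ne0).
\end{equation}
It thus suffices to estimate $\chi_{bc}$ for every \emph{target}, meaning a pair $(b,c)$ with $b\ne0$ and $\wt(b,c)\le k$.

\begin{lemma}[Local Fourier inversion~\cite{ACG,LTW,MBFR}]\label{lem:fourier}
Let $S=\supp(b,c)$. For any linear map $\cL$,
\[
y_{bc}:=\sum_{e:\,\supp(e)\cap S=\emptyset}\chi_{b\oplus e,c\oplus e}
=4^{-|S|}\sum_{w:\,\supp(w)\subseteq S}2^{-n}\tr\big(P_cP_wP_b\,\cL(P_w)\big).
\]
In particular, $y_{bc}$ is an average of entries $L_{vw}$ with $\supp(v,w)\subseteq S$, multiplied by known phases.
\end{lemma}

\begin{proof}
By linearity, take $\cL(X)=P_{b'}XP_{c'}$. The average of $P_wP_bP_{b'}P_w$ vanishes unless $b'$ agrees with $b$ on $S$, that is, unless $b'=b\oplus e$ with $e$ supported outside $S$. In that case it equals $P_e$, and $2^{-n}\tr(P_cP_eP_{c'})=\one[c'=c\oplus e]$.
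\end{proof}

Set $g=2\cdot16^k\Lambda$. Let $\fK$ be the set of $k$-local maps of the form \eqref{eq:lind}, with $h$ real and $\gamma$ Hermitian but not necessarily positive, such that for every qubit $i$,
\[
\sum_{a:\,i\in\supp(a)}|h_a|+\sum_{b,c:\,i\in\supp(b,c)}\big(|\re\gamma_{bc}|+|\im\gamma_{bc}|\big)\le g .
\]
With auxiliary variables for the absolute values, $\fK$ is described by $O(n^k)$ linear constraints.

\begin{lemma}\label{lem:local}
The Lindbladian of Problem~\ref{prob} lies in $\fK$. For every $\cK\in\fK$, the operator $\cK^\dagger(P_v)$ is a real combination of Pauli operators of weight at most $\wt(v)+k$, whose coefficients have absolute sum at most $2g\wt(v)$. If $\wt(v)\le3k$, then $\|(\cK^\dagger)^q(P_v)\|_\infty\le q!\,(6kg)^q$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:fourier} and \eqref{eq:chi} to $\cL_S$. Each of its at most $16^k$ coefficients has modulus at most $\|\cL_S^\dagger\|_{\infty\to\infty}$, so $\cL\in\fK$. The adjoint of a term of \eqref{eq:lind} annihilates $P_v$ unless its support meets $\supp(v)$. Otherwise it contributes Pauli coefficients whose absolute sum is at most twice its own modulus. This proves the second claim. Iterating gives the bound $\prod_{i=0}^{q-1}2g(3k+ik)\le q!\,(6kg)^q$.
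\end{proof}

\subsection{Quadrature, concentration and fidelity}

\begin{fact}[Gauss--Legendre quadrature {\cite[Sections 3.4 and 6.21]{Sze}}]\label{fact:gauss}
For $t>0$ and $q\ge1$, there is a probability distribution $\mathsf Q$ on $q$ points of $[t/(2q+1)^2,t]$ that agrees with the uniform distribution on $[0,t]$ on all polynomials of degree at most $2q-1$.
\end{fact}

Besides the usual inequalities of Hoeffding and Bernstein, we need their sub-Gaussian and Poisson forms.

\begin{fact}[{\cite[Chapter 2]{BLM}}]\label{fact:conc}
For $x\ge1$, each of the following bounds holds with probability at least $1-4e^{-x}$.
\begin{enumerate}
\item[(a)] Let $X_1,\dots,X_m$ be independent real variables with $\E X_i^{2p}\le p!\,b^{2p}$ for all integers $p\ge1$, and let $a_i$ be complex numbers with $|a_i|\le1$. Then $|\sum_ia_i(X_i-\E X_i)|=O(b\sqrt{mx})$.
\item[(b)] Let $Y$ be a complex function on a finite set, with $|Y|\le b$. Its sum over a Poisson process of intensity $T\nu$ differs from $T\int Y\,d\nu$ by $O\big((xT\int|Y|^2d\nu)^{1/2}+bx\big)$.
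\end{enumerate}
\end{fact}

\begin{fact}[{\cite[Chapter 3]{Wat}}]\label{fact:fid}
The fidelity $\Fid(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ is multiplicative under tensor products. The Bures distance $\sqrt{2-2\Fid}$ is a metric and equals the least distance between purifications. Moreover,
\[
2-2\Fid(\rho,\sigma)\le\|\rho-\sigma\|_1,\qquad
\err(\rho,\sigma):=\tfrac12-\tfrac14\|\rho-\sigma\|_1\ge\tfrac14\Fid(\rho,\sigma)^2 .
\]
\end{fact}

These statements about fidelity extend to separable Hilbert spaces by continuity.

\section{Lindbladian learning algorithms and analysis}

Sections~\ref{sec:sampler} and~\ref{sec:ptm} estimate the PTM generator. Section~\ref{sec:upN} recovers the coefficients with the optimal experiment count, and Section~\ref{sec:upT} recovers them with the optimal evolution time.

\subsection{Signed sampling of a local generator}\label{sec:sampler}

A map in $\fK$ can have norm of order $ng$. On local observables, its action can nevertheless be sampled with weights of order $g$.

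\begin{lemma}[Signed sampler]\label{lem:sampler}
There are a constant $C_0=C_0(k)$ and a polynomial-time randomized procedure with the following property. Given $\cK\in\fK$ and $o\in\Sigma^n$, it outputs $(\xi,s)\in\R\times\Sigma^n$ such that $|\xi|\le C_0g$ and
\[
\E[\xi f_v(s)]=\tr\big(\cK^\dagger(P_v)\hat\rho_o\big)\qquad\text{whenever }\wt(v)\le2k .
\]
\end{lemma}

\begin{proof}
Use Lagrange interpolation on $3k+1$ equally spaced points of $[0,1]$, and pick a point uniformly at random. This gives independent random pairs $(\xi_1,\lambda_1)$ and $(\xi_2,\lambda_2)$, with $\lambda_i\in[0,1]$ and $|\xi_i|=O(1)$, such that
\[
\E[\xi_1p(\lambda_1)]=p(3),\qquad\E[\xi_2p(\lambda_2)]=p'(0)
\]
for every polynomial $p$ of degree at most $3k$.

\emph{Step 1: replace $\hat\rho_o$ by a state.} Form $z\in\Sigma^n$ by keeping each coordinate of $o$ independently with probability $\lambda_1$ and resampling it uniformly otherwise. Then $\E[f_w(z)\mid\lambda_1]=\lambda_1^{\wt(w)}f_w(o)$, so $\E[\xi_1f_w(z)]=\tr(P_w\hat\rho_o)$ for $\wt(w)\le3k$. By Lemma~\ref{lem:local},
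\begin{equation}\label{eq:step1}
\E\big[\xi_1\tr(P_v\cK(\rho_z))\big]=\tr\big(\cK^\dagger(P_v)\hat\rho_o\big).
\end{equation}

\emph{Step 2: decompose the local terms.} Write $\cK=\sum_S\cK_S$ by supports. By \eqref{eq:frame},
\[
\cK_S(\rho_{z_S})=\sum_{x\in\Sigma^S}m_S(x)\rho_x,\qquad
m_S(x)=3^{-|S|}\tr\big(\hat\rho_x\,\cK_S(\rho_{z_S})\big).
\]
The operator on the left is Hermitian and traceless, so $m_S$ is real and sums to zero. Hence $m_S=\beta_S(\pi_S^+-\pi_S^-)$ for probability distributions $\pi_S^\pm$, with $\beta_S=\frac12\sum_x|m_S(x)|$. Since $\|\hat\rho_x\|_\infty=2^{|S|}$, we have $\beta_S\le\frac124^k\|\cK_S(\rho_{z_S})\|_1$. Therefore $\sum_{S\ni i}\beta_S\le4^kg$ for every $i$.

\emph{Step 3: choose disjoint regions.} Let $\beta=k4^kg$ and $\beta_S'=\sum_{S':S'\cap S\ne\emptyset}\beta_{S'}\le\beta$. Give each $S$ with $\beta_S>0$ an independent exponential clock of rate $\beta_S$. With probability $\beta_S/\beta_S'$, this clock rings before those of all other regions that meet $S$. If it does, put $S$ in $\cM$ with probability $\beta_S'/\beta$. The members of $\cM$ are disjoint, and $\Pr[S\in\cM\mid z]=\beta_S/\beta$.

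\emph{Step 4: update the regions.} Choose a uniform sign $\varsigma$. For each $S\in\cM$, independently with probability $\lambda_2$, overwrite $z_S$ by a sample from $\pi_S^\varsigma$. Call the result $s$. At most $2k$ members of $\cM$ meet $\supp(v)$. So, given $z$, $\cM$ and $\varsigma$, the mean of $f_v(s)$ is a polynomial in $\lambda_2$ of degree at most $2k$. Its derivative at zero is
\[
\sum_{S\in\cM}\Big(\E_{x\sim\pi_S^\varsigma}f_v(x,z_{S^c})-f_v(z)\Big).
\]
Multiplying by $2\beta\varsigma$ and averaging over $\cM$ and $\varsigma$ gives
\[
\E[2\beta\varsigma\xi_2f_v(s)\mid z,\xi_1]=\sum_S\sum_xm_S(x)f_v(x,z_{S^c})=\tr(P_v\cK(\rho_z)).
\]
Output $s$ and $\xi=2\beta\varsigma\xi_1\xi_2$. The lemma follows from \eqref{eq:step1}.
\end{proof}

\subsection{Learning the PTM generator by residual inputs}\label{sec:ptm}

For a target accuracy $\eta\le\Lambda$, set
\begin{gather*}
t=\frac1{g\max\{12k,4C_0\}},\qquad\theta=\frac{\eta t}{5\cdot3^k},\qquad\theta_j=2^{-j}\theta,\\
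J=\lceil\log_4(1/\theta)\rceil,\qquad q=\lceil\log_2(4/\theta)\rceil,\qquad N_j=\lceil C4^{-j}\theta^{-2}(\ell+j)\rceil,
\end{gather*}
and take $\mathsf Q$ from Fact~\ref{fact:gauss}. Round $j$ draws its inputs from a distribution $\mu_j$ on triples $(\omega,r,s)\in\R\times\Sigma^n\times\Sigma^n$. Here $\omega$ is a weight, $r$ is a classical reference label, and $\rho_s$ is the state to prepare.

\begin{algo}[PTM generator estimation]\label{alg:ptm}
Let $\mu_0$ be the law of $(1,s,s)$ for uniform $s$. For $j=0,\dots,J-1$:
\begin{enumerate}
\item Collect $N_j$ independent records as follows. Draw $(\omega,r,s)\sim\mu_j$ and $\tau\sim\mathsf Q$. Run two product experiments on $\rho_s$, with times $\tau$ and $t$, and call the outcomes $o$ and $o'$.
\item Writing $\hat\E$ for the average over these records, define for observables $O$
\begin{align*}
\hat A_j(w,O)&=\hat\E\big[\omega f_w(r)\tr(O(\hat\rho_{o'}-\rho_s))\big],\\
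\hat D_j(w,O)&=\hat\E\big[\omega f_w(r)\tr(O(\hat\rho_{o}-\rho_s))\big],\\
\hat B_j(w,O)&=\hat\E\big[\omega f_w(r)(1-\tau/t)\tr(O\hat\rho_o)\big].
\end{align*}
\item By linear programming, find $\cK_j\in\fK$ that minimizes
\[
\max_{\wt(w)\le k,\ \wt(v)\le2k}\big|\hat D_j(w,P_v)-t\hat B_j(w,\cK_j^\dagger(P_v))\big| .
\]
\item Define $\mu_{j+1}$ as follows. Pick a uniformly random record of this round, apply Lemma~\ref{lem:sampler} to $(\cK_j,o)$ to obtain $(\xi,s')$, and output $(-(t-\tau)\xi\omega,\ r,\ s')$.
\end{enumerate}
Return $\hat L_{vw}=3^{\wt(w)}t^{-1}\sum_{j<J}\hat A_j(w,P_v)$.
\end{algo}

\begin{theorem}[PTM generator learning]\label{thm:ptm}
Let $\cL$ be $k$-local with local dynamical strength at most $\Lambda$, and of any degree. With probability at least $1-\delta/2$, Algorithm~\ref{alg:ptm} satisfies $|\hat L_{vw}-L_{vw}|\le\eta$ for all $v,w$ of weight at most $k$. It uses $O(\Lambda^2\ell/\eta^2)$ product experiments, total evolution time $O(\Lambda\ell/\eta^2)$, and classical time $\mathrm{poly}(n,\Lambda/\eta,\ell)$.
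\end{theorem}

\begin{proof}
Since $tC_0g\le1/4$, the weights under $\mu_j$ always satisfy $|\omega|\le4^{-j}$. Condition on the rounds before $j$, which fixes $\mu_j$. Throughout, $\wt(w)\le k$.

\emph{Exact identities.} Let $M_{j,\tau}(w,O)=\E_{\mu_j}[\omega f_w(r)\tr(Oe^{\tau\cL}(\rho_s))]$, and define
\[
A_j=M_{j,t}-M_{j,0},\qquad
D_j=\frac1t\int_0^t(M_{j,\tau}-M_{j,0})\,d\tau,\qquad
B_j=\frac1t\int_0^t\Big(1-\frac\tau t\Big)M_{j,\tau}\,d\tau .
\]
Put $G_j(w,v)=M_{j,0}(w,\cL^\dagger(P_v))$, so that $G_0(w,v)=3^{-\wt(w)}L_{vw}$. Integrating the equation $\partial_\tau M_{j,\tau}(w,O)=M_{j,\tau}(w,\cL^\dagger(O))$ once and twice gives
\begin{equation}\label{eq:ident}
G_j(w,v)=\frac{A_j(w,P_v)}t-D_j(w,\cL^\dagger(P_v)),\qquad
D_j(w,O)=tB_j(w,\cL^\dagger(O)).
\end{equation}

\emph{Estimation error.} Let $\wt(v)\le3k$. By Lemma~\ref{lem:local} and Taylor's theorem, $M_{j,\tau}(w,P_v)$ differs on $[0,t]$ from a polynomial in $\tau$ of degree $q-1$ by at most $4^{-j}(6kgt)^q\le4^{-j}2^{-q}$. Replacing the uniform distribution by $\mathsf Q$ therefore changes $D_j(w,P_v)$ and $B_j(w,P_v)$ by at most $2\cdot4^{-j}2^{-q}\le\theta_j/2$. For $O=P_v$, each summand in step 2 has modulus at most $2\cdot27^k4^{-j}$. Hoeffding's inequality and a union bound over $O(n^{4k})$ pairs show that, except with probability $2^{-j-2}\delta$,
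\begin{equation}\label{eq:good}
|\hat A_j-A_j|,\ |\hat D_j-D_j|,\ |\hat B_j-B_j|\le\theta_j
\quad\text{at all }(w,P_v)\text{ with }\wt(v)\le3k .
\end{equation}
Assume \eqref{eq:good} for every $j$. This has probability at least $1-\delta/2$.

\emph{One round.} By \eqref{eq:ident}, \eqref{eq:good} and Lemma~\ref{lem:local}, the feasible point $\cL$ has objective value at most $\theta_j+4kgt\theta_j<2\theta_j$ in step 3. The value of $\cK_j$ is no larger. For $\wt(v)\le2k$, Lemma~\ref{lem:sampler} gives $M_{j+1,0}(w,P_v)=-t\hat B_j(w,\cK_j^\dagger(P_v))$, and so
\[
|M_{j+1,0}(w,P_v)+D_j(w,P_v)|\le3\theta_j .
\]
Now let $\wt(v)\le k$. Apply the last bound to each Pauli term of $\cL^\dagger(P_v)$, and use \eqref{eq:ident}:
\[
\Big|G_j(w,v)-\frac{\hat A_j(w,P_v)}t-G_{j+1}(w,v)\Big|\le\frac{\theta_j}t+6kg\theta_j\le\frac{2\theta_j}t .
\]

\emph{All rounds.} We have $\sum_j\theta_j\le2\theta$ and $|G_J(w,v)|\le2kg4^{-J}\le\theta/t$. Telescoping gives $|\hat L_{vw}-L_{vw}|\le3^k\cdot5\theta/t=\eta$.

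The number of experiments is $2\sum_jN_j=O(\ell/\theta^2)=O(\Lambda^2\ell/\eta^2)$, and each lasts at most $t=O(1/\Lambda)$. Each linear program has size $n^{O(k)}$. Sampling from $\mu_{j+1}$ needs only $\cK_j$ and the stored records of round $j$, so the classical time is polynomial.
\end{proof}

\subsection{Coefficient recovery with optimal experiment count}\label{sec:upN}

Fix a target $(b,c)$ and let $S=\supp(b,c)$. For $F\subseteq S^c$, define
\begin{equation}\label{eq:yF}
y^F_{bc}=\sum_{e:\,F\subseteq\supp(e)\subseteq S^c}\chi_{b\oplus e,c\oplus e}
=\sum_{e:\,\supp(e)=F}y_{b\oplus e,c\oplus e}.
\end{equation}
Thus $y^\emptyset_{bc}=y_{bc}$. By locality, $y^F_{bc}=0$ unless $|F|\le k-|S|$, and from now on $F$ ranges over such sets. Since $\sum_{F\subseteq\supp(e)}(-1)^{|F|}=\one[e=0]$,
\begin{equation}\label{eq:ie}
\chi_{bc}=\sum_F(-1)^{|F|}y^F_{bc}.
\end{equation}
We threshold the terms of this sum, as in~\cite{LTW,MBFR}. For $e\ne0$, the pair $(b\oplus e,c\oplus e)$ is dissipative, which is why the degree of the Hamiltonian plays no role.

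\begin{theorem}[Experiment count upper bound]\label{thm:upN}
Problem~\ref{prob} can be solved with $O(\Lambda^2d^2\ell/\eps^2)$ product experiments and classical time $\mathrm{poly}(n,d,\Lambda/\eps,\ell)$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:ptm} with $\eta=\eps/(3\cdot6^kd)$. By Lemma~\ref{lem:fourier} and \eqref{eq:yF}, this estimates each $y^F_{bc}$ to error $3^k\eta$. Replace every estimate of modulus at most $3^k\eta$ by zero, and evaluate \eqref{eq:ie}. A term with $y^F_{bc}=0$ now has no error, and any other term has error at most $2\cdot3^k\eta$.

If $F\ne\emptyset$ and $y^F_{bc}\ne0$, then $S\cup F$ lies in the support of a nonzero dissipative term. There are at most $2^kd$ such sets $F$. The total error is at most $2\cdot3^k\eta(2^kd+1)\le\eps$, and \eqref{eq:chi} gives the coefficients.
\end{proof}

\subsection{Coefficient recovery with optimal evolution time}\label{sec:upT}

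We now use Algorithm~\ref{alg:ptm} only for the term $F=\emptyset$ of \eqref{eq:ie}. The other terms come from very short product experiments with uniform input $s$ and outcome $o$. A qubit $i$ is \emph{flagged} if $o_i$ is orthogonal to $s_i$. Let $\Fl(s,o)$ be the set of flagged qubits. On records with $\Fl(s,o)\ne\emptyset$, define the measure
\[
\nu(s,o)=18^{-n}\tr\big(\rho_o\cL(\rho_s)\big).
\]
It is nonnegative, being the derivative at time zero of a probability that vanishes at time zero. For a target $(b,c)$ with support $S$, let
\[
\phi_{bc}(s,o)=\prod_{i\in S}\tfrac12\tr\big((P_c)_i\,\hat\rho_{s_i}\,(P_b)_i\,\hat\rho_{o_i}\big).
\]
Since $\|\hat\rho_{s_i}\|_2^2=5$, we have $|\phi_{bc}|\le(5/2)^k$.

\begin{lemma}[Flag statistics]\label{lem:flag}
For nonempty $A\subseteq[n]$ and nonempty $F\subseteq S^c$,
\begin{align}
\nu_A:=\nu(\Fl=A)&=\sum_{e:\,\supp(e)\supseteq A}\gamma_{ee}\,(2/9)^{|A|}(7/9)^{\wt(e)-|A|},\label{eq:rate}\\
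y^F_{bc}&=\int(9/2)^{|F|}\,\one[F\subseteq\Fl]\,\phi_{bc}\,d\nu,\label{eq:herald}\\
|y^F_{bc}|^2&\le(9/2)^kg\,\nu_{\supp(b)\cup F}.\label{eq:psd}
\end{align}
In particular, $\nu$ is supported on records with at most $k$ flags, and $\nu(i\in\Fl)\le g$ for every $i$.
\end{lemma}

\begin{proof}
Expand $\cL$ in its $\chi$-matrix. For each term, the sums over $(s,o)$ factor over qubits. For single-qubit Paulis $P,Q$, write $\langle f\rangle=\frac1{18}\sum_{s,o\in\Sigma}f(s,o)\tr(\rho_oP\rho_sQ)$. Then $\langle1\rangle=\one[P=Q]$, and
\[
\langle\one[\text{flagged}]\rangle=\frac1{18}\sum_s\tr\big((I-\rho_s)P\rho_sQ\big)=\frac29\,\one[P=Q\ne I].
\]
For single-qubit Paulis $P',Q'$, the identities \eqref{eq:frame} give
\[
\big\langle\tfrac12\tr(Q'\hat\rho_sP'\hat\rho_o)\big\rangle
=\frac1{12}\sum_s\tr(Q'\hat\rho_sP'P\rho_sQ)=\one[P=P',\,Q=Q'].
\]
Multiplying these factors proves \eqref{eq:rate} and \eqref{eq:herald}.

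Positivity of $\gamma$ and the Cauchy--Schwarz inequality give
\[
|y^F_{bc}|^2\le\Big(\sum_e\gamma_{b\oplus e,b\oplus e}\Big)\Big(\sum_e\gamma_{c\oplus e,c\oplus e}\Big),
\]
where $F\subseteq\supp(e)\subseteq S^c$. The first factor is at most $(9/2)^k\nu_{\supp(b)\cup F}$ by \eqref{eq:rate}. The second is at most $g$, since all its terms act on a fixed qubit of $F$.
\end{proof}

\begin{lemma}[Poisson approximation]\label{lem:poisson}
Let $T\ge1/g$, and run $R=\lceil C(ngT)^2/\delta\rceil$ such experiments, each of time $T/R$. The multiset of records with at least one flag is within total variation distance $\delta/8$ of a Poisson process of intensity $T\nu$.
\end{lemma}

\begin{proof}
Let $\tau=T/R$, so that $\tau ng\le1$. Since $\|\cL\|_{1\to1}\le ng$, we have $\|e^{\tau\cL}(\rho_s)-\rho_s-\tau\cL(\rho_s)\|_1\le(\tau ng)^2$. The probabilities of the flagged records of one experiment thus differ from $\tau\nu$ by at most $(\tau ng)^2$ in total. The mass of $\nu$ is at most $ng$, so one experiment is within distance $O((\tau ng)^2)$ of a Poisson process of intensity $\tau\nu$. Superposing $R$ independent copies gives distance $O((ngT)^2/R)$.
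\end{proof}

\begin{lemma}[Weights for unseen jumps]\label{lem:weights}
For $\kappa>0$, let $V(m)=(-\kappa)^mm!/(2m+1)!$. Then $V(0)=1$ and $|V(m)|\le2^{-m}e^{\kappa/2}$. If $m$ is Poisson with mean $\lambda$ and $X=\sqrt\lambda\,V(m)$, then
\[
|\E X|\le\kappa^{-1/2},\qquad\E X^{2p}\le p!\,(4e^\kappa/3)^p\quad\text{for all integers }p\ge1 .
\]
\end{lemma}

\begin{proof}
Since $(2m+1)\binom{2m}m\ge4^m$, we have $|V(m)|\le(\kappa/4)^m/m!\le2^{-m}e^{\kappa/2}$. Next,
\[
\E X=\sqrt\lambda\,e^{-\lambda}\sum_{m\ge0}\frac{(-\kappa\lambda)^m}{(2m+1)!}=\frac{e^{-\lambda}\sin\sqrt{\kappa\lambda}}{\sqrt\kappa}.
\]
Finally, $\E X^{2p}\le e^{p\kappa}\lambda^p\,\E4^{-pm}\le e^{p\kappa}\lambda^pe^{-3\lambda/4}\le p!\,(4e^\kappa/3)^p$.
\end{proof}

\begin{algo}[De-aliasing by jump counts]\label{alg:time}
Set $\kappa=\frac12\ln(1+d/\ell)$ and $T=C\Lambda d^2/(\kappa\eps^2)$.
\begin{enumerate}
\item Run Algorithm~\ref{alg:ptm} with $\eta=\eps/2$, and compute estimates $\hat y_{bc}$ by Lemma~\ref{lem:fourier}.
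\item Run one batch of experiments as in Lemma~\ref{lem:poisson}. Let $m_A$ be the number of its records with $\Fl=A$.
\item Run a second, independent batch. For $F\ne\emptyset$, let $\hat y^F_{bc}$ be $1/T$ times the sum of $(9/2)^{|F|}\one[F\subseteq\Fl]\phi_{bc}$ over its records.
\item For each target, compute
\[
\hat\chi_{bc}=\hat y_{bc}+\sum_{F\ne\emptyset}(-1)^{|F|}\big(1-V(m_{\supp(b)\cup F})\big)\hat y^F_{bc},
\]
and return the coefficients given by \eqref{eq:chi}.
\end{enumerate}
\end{algo}

\begin{theorem}[Evolution time upper bound]\label{thm:upT}
Algorithm~\ref{alg:time} solves Problem~\ref{prob} with total evolution time $O\big(\Lambda d^2/(\eps^2\ln(1+d/\ell))\big)$. Its experiment count and classical time are $\mathrm{poly}(n,d,\Lambda/\eps,1/\delta)$.
\end{theorem}

\begin{proof}
From $2\kappa\le2\sinh\kappa=e^{-\kappa}d/\ell$ we obtain
\begin{equation}\label{eq:kappa}
e^\kappa d\ell\le\frac{d^2}{2\kappa}.
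\end{equation}
In particular, $T\ge\Lambda\ell/\eps^2\ge\ell/g$. Step 1 therefore takes time $O(T)$, and the two batches take time $2T$. This proves the resource bounds.

Except with probability $\delta/2$, we have $|\hat y_{bc}-y_{bc}|\le\eps/2$ for all targets. At a further cost of $\delta/4$, Lemma~\ref{lem:poisson} lets us replace the two batches by independent Poisson processes. The counts $m_A$ are then independent Poisson variables with means $T\nu_A$.

Fix a target. For $F\ne\emptyset$, write $V_F=V(m_{\supp(b)\cup F})$ and $\lambda_F=T\nu_{\supp(b)\cup F}$. Let $\cF=\{F\ne\emptyset:\lambda_F>0\}$. By \eqref{eq:rate}, each $F\in\cF$ lies in the support of a nonzero dissipative term that acts on all of $\supp(b)$. As $b\ne0$, it follows that $|\cF|\le2^kd$. For nonempty $F\notin\cF$, we have $V_F=1$ almost surely, and $y^F_{bc}=0$ by \eqref{eq:psd}. Hence \eqref{eq:ie} gives
\[
\hat\chi_{bc}-\chi_{bc}=(\hat y_{bc}-y_{bc})
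-\underbrace{\sum_{F\in\cF}(-1)^{|F|}V_Fy^F_{bc}}_{E_1}
+\underbrace{\sum_{F\in\cF}(-1)^{|F|}(1-V_F)(\hat y^F_{bc}-y^F_{bc})}_{E_2}.
\]
We apply Fact~\ref{fact:conc} to both sums, with $x=O(\ell)$ large enough that the failure probabilities for all $O(n^k)$ targets add up to at most $\delta/4$.

By \eqref{eq:psd}, $|y^F_{bc}|=O(\sqrt{g\lambda_F/T})$. So $E_1$ is a combination of the independent variables $\sqrt{\lambda_F}V_F$ with deterministic coefficients of size $O(\sqrt{g/T})$. Lemma~\ref{lem:weights} and Fact~\ref{fact:conc}(a) give
\[
|E_1|=O\Big(\sqrt{g/T}\,\big(d/\sqrt\kappa+e^{\kappa/2}\sqrt{d\ell}\big)\Big).
\]

For $E_2$, condition on the first batch and set
\[
Y=\phi_{bc}\sum_{F\in\cF}(-9/2)^{|F|}(1-V_F)\one[F\subseteq\Fl].
\]
By \eqref{eq:herald}, $TE_2$ is the sum of $Y$ over the second batch minus its mean. A record in the support of $\nu$ has at most $k$ flags, so at most $2^k$ summands are nonzero and $|Y|=O(e^{\kappa/2})$. Also $\nu(Y\ne0)\le|\cF|g$. Fact~\ref{fact:conc}(b) and $T\ge\ell/g$ give
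\[
|E_2|=O\big(e^{\kappa/2}(\sqrt{gd\ell/T}+\ell/T)\big)=O\big(e^{\kappa/2}\sqrt{gd\ell/T}\big).
\]
By \eqref{eq:kappa}, $|E_1|+|E_2|=O\big(d\sqrt{\Lambda/(\kappa T)}\big)$. This is at most $\eps/2$ when $C$ is large.
\end{proof}

\begin{remark}[Non-adaptive versions]\label{rem:nonadaptive}
The PTM estimator of~\cite[Section 3]{ACG} is non-adaptive. It estimates all entries with $\wt(v,w)\le k$ at the costs of Theorem~\ref{thm:ptm} multiplied by $O(\log^5(2\Lambda/\eta))$. Substituting it for Algorithm~\ref{alg:ptm} makes both of our learners non-adaptive. The time bound of Theorem~\ref{thm:upT} is then unchanged whenever $d\ge\log^5(2\Lambda/\eps)$.
\end{remark}

\section{Lower bounds for Lindbladian learning}

In this section, learners are general and implicit constants are absolute.

\subsection{Construction of hard instances}

Let $\Gamma=\Lambda/4$ and $\cD[J](\rho)=J\rho J^\dagger-\frac12\{J^\dagger J,\rho\}$. Each term of \eqref{eq:lind} has norm at most twice the modulus of its coefficient. The local strength is therefore at most $\Lambda$ if the moduli of the coefficients at each qubit sum to at most $2\Gamma$. Both families below are $2$-local and live on a star with center $0$ and leaves $j\ge1$. All their jump operators are traceless, so the displayed commutator is the Hamiltonian part in \eqref{eq:lind}.

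\paragraph{Linear couplings.}
The first family is that of~\cite{LTW}. For a real vector $u$ indexed by the leaves, let
\[
\cL_u=\Gamma\sum_j\Big(\cD[Z_j(I+\iu u_jZ_0)]-\iu u_j[Z_0,\cdot\,]\Big).
\]
Its coefficient of $Z_0$ is $h(u)=\Gamma\sum_ju_j$. Call $u$ \emph{admissible} if it has at most $d/3$ nonzero entries and $\|u\|_1\le1/4$. The center then meets at most $d$ dissipative terms, and a leaf meets at most $4$. The coefficient sums are at most $\Gamma(3\|u\|_1+\|u\|_1^2)$ at the center and $\Gamma(1+|u_j|)^2$ at a leaf. Both are at most $2\Gamma$. So admissible vectors give instances of Problem~\ref{prob} when $d\ge4$.

\paragraph{Unitary couplings.}
Let $4\le d\le n$ and $\eps\le\Lambda/36$. Put $m=\lfloor(d-1)/3\rfloor$, and define $\vartheta\in(0,\pi/4)$ by $\Gamma m\sin\vartheta\cos\vartheta=3\eps$. Since $\cos^2\vartheta\ge1/2$,
\begin{equation}\label{eq:theta}
\sin^2\vartheta\le\frac{18\eps^2}{\Gamma^2m^2},\qquad m\sin^2\vartheta\le\frac12 .
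\end{equation}
Take a star with $n-1$ leaves. For a set $A$ of $m$ leaves, let
\[
\cL_A=\Gamma\sum_{j\notin A}\cD[Z_j]+\Gamma\sum_{j\in A}\cD[Z_je^{\iu\vartheta Z_0}]
+\Gamma(1-m\sin^2\vartheta)\cD[Z_0]-3\iu\eps[Z_0,\cdot\,],
\]
where $j$ ranges over leaves. Let $\cL_\emptyset=\Gamma\cD[Z_0]+\Gamma\sum_j\cD[Z_j]$. The dissipative degree is at most $3m+1\le d$. The coefficient sums are at most $\Gamma+9\eps\le2\Gamma$ at the center and $\Gamma(\cos\vartheta+\sin\vartheta)^2\le2\Gamma$ at a leaf. So these are also instances of Problem~\ref{prob}.

\subsection{Experiment count lower bound}

For sets $A,A'$ of $m$ leaves, put $x_{AA'}=|A\cap A'|\sin^2\vartheta\le1/2$ and
\[
K_{AA'}=1+2\sum_{p\ge1}x_{AA'}^p\le e^{4x_{AA'}} .
\]

\begin{lemma}[Signed simulation]\label{lem:signed}
For every $t>0$, there are a random unitary channel $\cU$ and jointly distributed real random variables $(R_A)_A$ such that
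\[
\E\,\cU=e^{t\cL_\emptyset},\qquad\E[R_A\,\cU]=e^{t\cL_A},\qquad\E R_A=1,\qquad\E[R_AR_{A'}]=K_{AA'} .
\]
\end{lemma}

\begin{proof}
For $z\in\mathbb C$, let $\cC_z$ be the map on the center that fixes the diagonal and multiplies $\ketbra01$ by $z$ and $\ketbra10$ by $\bar z$. It is real-affine in $z$, and it is a unitary channel if $|z|=1$. Let $n_j$ be independent Poisson variables of mean $\Gamma t$, one for each leaf, and let $\mathcal Z$ be conjugation by $\prod_jZ_j^{n_j}$. The summands of $\cL_A$ commute, and $e^{\Gamma t\cD[U]}$ applies a unitary $U$ a Poisson number of times. With $c=e^{-2\Gamma t}$, this gives
\[
e^{t\cL_\emptyset}=\E[\cC_c\otimes\mathcal Z],\qquad
e^{t\cL_A}=\E[\cC_{c\zeta_A}\otimes\mathcal Z],\qquad
\zeta_A=\prod_{j\in A}e^{2\iu\vartheta n_j+\Gamma t(1-e^{2\iu\vartheta})}.
\]
Each factor of $\zeta_A$ has mean $1$ and squared modulus $e^{4\Gamma t\sin^2\vartheta}$. Hence
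\[
\E\zeta_A=1,\qquad\E\big[(\zeta_A-1)\overline{(\zeta_{A'}-1)}\big]=e^{4\Gamma tx_{AA'}}-1 .
\]

Independently draw $z$ from the unit circle with the Poisson kernel density $(1-c^2)/|z-c|^2$, so that $\E z=c$ and $\E z^2=c^2$. Then $\Delta=z-c$ satisfies $\E\Delta=\E\Delta^2=0$ and $\E|\Delta|^2=1-c^2$. Set
\[
\cU=\cC_z\otimes\mathcal Z,\qquad R'_A=1+\frac{2c}{1-c^2}\re\big[(\zeta_A-1)\bar\Delta\big].
\]
Averaging over $z$ alone gives $\E_zR'_A=1$ and $\E_z[R'_Az]=c\zeta_A$. This proves the first three identities for $R'_A$. Also,
\[
\E[R'_AR'_{A'}]=1+2\,\frac{e^{4\Gamma tx_{AA'}}-1}{e^{4\Gamma t}-1}=1+2\sum_{p\ge1}a_px_{AA'}^p,
\qquad a_p=\frac{(4\Gamma t)^p}{p!\,(e^{4\Gamma t}-1)}\le1 .
\]
The matrix $(x_{AA'})$ is a Gram matrix. By the Schur product theorem, the matrix with entries $2\sum_p(1-a_p)x_{AA'}^p$ is positive semidefinite. Let $(G_A)$ be an independent centered Gaussian vector with this covariance. Then $R_A=R'_A+G_A$ satisfies all four identities.
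\end{proof}

The weights can be negative, so an upper bound on their second moments could not be multiplied over adaptive calls. The Gaussian term makes these moments exactly independent of $t$.

\begin{theorem}[Experiment count lower bound]\label{thm:lowN}
Let $k\ge2$, $4\le d\le n$ and $\eps\le\Lambda/36$. Every learner for Problem~\ref{prob} has experiment count
\[
N=\Omega\Big(\frac{\Lambda^2}{\eps^2}\,d^2\ln\Big(1+\frac n{d^2}\Big)\Big).
\]
\end{theorem}

\begin{proof}
Add dummy calls so that there are exactly $N$. Let $\mathsf{acc}$ be the event that the estimated coefficient of $Z_0$ exceeds $3\eps/2$. It has probability at most $1/3$ under $\cL_\emptyset$ and at least $2/3$ under every $\cL_A$.

Simulate the learner, answering each call with a fresh sample of $\cU$ from Lemma~\ref{lem:signed} for the requested time. Let $W_A$ be the product of the $N$ accompanying weights $R_A$. By successive conditioning,
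\[
\E W_A=1,\qquad\E[W_AW_{A'}]=K_{AA'}^N .
\]
The case $A=A'$ shows that all products involved are integrable. The probability of any transcript is linear in each channel call. Hence $\mathsf{acc}$ has probability $\E\one_{\mathsf{acc}}$ under $\cL_\emptyset$ and probability $\E[W_A\one_{\mathsf{acc}}]$ under $\cL_A$.

Take $m$ disjoint groups of $B=\lfloor(n-1)/m\rfloor$ leaves. Let $A$ consist of one uniform leaf from each group, let $A'$ be an independent copy, and put $W=\E_AW_A$. By the Cauchy--Schwarz inequality,
\[
\tfrac13\le\E[(W-1)\one_{\mathsf{acc}}]\le\sqrt{\E W^2-1}.
\]
The overlap $|A\cap A'|$ is binomial with parameters $m$ and $1/B$, so
\[
\frac{10}9\le\E W^2=\E_{A,A'}K_{AA'}^N\le\exp\Big(\frac mB\big(e^{4N\sin^2\vartheta}-1\big)\Big).
\]
Thus $4N\sin^2\vartheta\ge\ln(1+B/(10m))$. The theorem follows from \eqref{eq:theta}, $m=\Theta(d)$ and $B=\Theta(n/d)$.
\end{proof}

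\subsection{Total evolution time lower bound}

We represent coherent states in $L^2(\R)$ with the standard Gaussian measure. For $\alpha\in\R$, let $\ket\alpha$ be the function $z\mapsto e^{\iu\alpha z}$. For a vector $\alpha$, let $\ket\alpha$ be the tensor product over its entries. Then $\langle\alpha'|\alpha\rangle=e^{-\|\alpha-\alpha'\|_2^2/2}$. The following reduction is due to~\cite{LTW}, and we include a short proof.

\begin{lemma}[Reduction to coherent states]\label{lem:coherent}
Suppose the system consists of disjoint stars with linear couplings, and let $u$ list all the couplings. For every learner with total evolution time at most $T$, there is a measurement, independent of $u$, whose outcome on $\ket{\sqrt{\Gamma T}u}$ has the law of the learner's output.
\end{lemma}

\begin{proof}
The summand of $\cL_u$ for leaf $j$ generates a channel with the dilation
\[
V_{u_j}=e^{-\iu\Gamma tu_jZ_0}e^{-\Gamma t(1+u_j^2)/2}\sum_{p\ge0}\frac{(\Gamma t)^{p/2}}{\sqrt{p!}}\big(Z_j(I+\iu u_jZ_0)\big)^p\otimes\mathbf e_p,
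\]
where the vectors $\mathbf e_p$ are orthonormal. Since $(I-\iu u_j'Z_0)(I+\iu u_jZ_0)=(1+u_ju_j')I+\iu(u_j-u_j')Z_0$, summing the series gives $V_{u_j'}^\dagger V_{u_j}=e^{-\Gamma t(u_j-u_j')^2/2}I$. The summands commute, so composing these isometries dilates one call, with overlap $e^{-\Gamma t\|u-u'\|_2^2/2}I$.

Stop the learner before it would exceed time $T$, and add a dummy call so that every branch uses time exactly $T$. Purify all its operations. We claim that, from any point with remaining time $T'$, the isometries describing the rest of the protocol under $u$ and $u'$ have overlap $e^{-\Gamma T'\|u-u'\|_2^2/2}I$. This follows by backward induction. A call multiplies the overlap by the scalar above. At an instrument with Kraus operators $E_x$, all branches have the same scalar overlap, and $\sum_xE_x^\dagger E_x=I$.

The final pure states therefore have the same Gram matrix as the states $\ket{\sqrt{\Gamma T}u}$. Hence one fixed isometry maps the latter to the former.
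\end{proof}

We next construct a prior whose sign is hard to detect. It is a Fourier-analytic counterpart of the moment-matching priors in~\cite{WY,LTW}. The vector $\ket0$ is the constant function $1$. Let $\ket e$ be the function $z\mapsto\iu z$, a unit vector orthogonal to $\ket0$.

\begin{lemma}[Band-limited prior]\label{lem:prior}
There is a real random variable $X$, with $a:=\E X>0$ and $\E X^4<\infty$, such that for all $s\in(0,1]$,
\[
\Big\|\E\ketbra{sX}{sX}-\E\ketbra{{-sX}}{{-sX}}-2as\big(\ketbra e0+\ketbra0e\big)\Big\|_1=O\big(e^{-1/(32s^2)}\big).
\]
\end{lemma}

\begin{proof}
Let $\psi$ be a smooth, odd, compactly supported real function with $\psi(\xi)=\xi$ on $[-1,1]$. By Fourier inversion, there is an odd real Schwartz function $f$ with $\int f(x)\sin(\xi x)\,dx=\psi(\xi)$. Let $X$ have density $2\max\{f,0\}/\|f\|_{L^1}$. All its moments are finite, and $\E\sin(\xi X)=a\xi$ for $|\xi|\le1$, where $a=1/\|f\|_{L^1}$. Differentiating at zero gives $\E X=a$.

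Let $\Xi$ be the operator inside the norm. Its integral kernel is
\[
2\iu\,\E\sin\big(s(z-z')X\big)-2\iu as(z-z'),
\]
which vanishes for $|z-z'|\le1/s$. Thus $\Pi\Xi\Pi=0$, where $\Pi$ is the projection onto functions supported in $|z|\le1/(2s)$. For unit vectors $\phi$ and $\phi'$,
\[
\big\|\ketbra\phi{\phi'}-\Pi\ketbra\phi{\phi'}\Pi\big\|_1\le\|(I-\Pi)\phi\|+\|(I-\Pi)\phi'\| .
\]
The Gaussian tail bound gives $\|(I-\Pi)\ket\alpha\|^2\le2e^{-1/(8s^2)}$ for every $\alpha$. With the Cauchy--Schwarz inequality, it also gives $\|(I-\Pi)\ket e\|^4\le6e^{-1/(8s^2)}$. Apply these bounds to each term of $\Xi-\Pi\Xi\Pi$.
\end{proof}

\begin{theorem}[Evolution time lower bound]\label{thm:lowT}
There are absolute constants $c,C>0$ such that the following holds. Let $k\ge2$, $d\ge4$, $n\ge Cd^2$, $\eps\le c\Lambda$ and $\ell_0=\ln(n/(d^2\delta))$. Every learner for Problem~\ref{prob} has total evolution time
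\[
T=\Omega\Big(\frac\Lambda{\eps^2}\cdot\frac{d^2}{\ln(1+d/\ell_0)}\Big).
\]
\end{theorem}

\begin{proof}
Since $\ell_0\ge\ln C$, we may assume that $\ell_0$ exceeds any required absolute constant. Form $B\ge n/(4d^2)$ disjoint stars with $d^2$ leaves each, and leave the other qubits idle.

\emph{Step 1: reduction to one star.} Let $\pi_\pm$ be distributions on admissible vectors with $\pm h(u)\ge2\eps$, and let $\sigma_\pm=\E_{u\sim\pi_\pm}\ketbra{\sqrt{\Gamma T}u}{\sqrt{\Gamma T}u}$. We claim that
\begin{equation}\label{eq:onestar}
\err(\sigma_+,\sigma_-)\le8e^{-\ell_0}.
\end{equation}
Give each star an independent uniform sign and draw its couplings from the corresponding distribution. The learner finds all signs with probability at least $1-\delta$. By Lemma~\ref{lem:coherent}, so does a measurement on the tensor product of the states $\sigma_\pm$.

The operator $Y=\frac14(\sigma_++\sigma_-+|\sigma_+-\sigma_-|)$ satisfies $Y\succeq\sigma_\pm/2$ and $\tr Y=1-\err(\sigma_+,\sigma_-)$. Hence $Y^{\otimes B}$ dominates each of the $2^B$ product states multiplied by its prior probability. Every measurement therefore succeeds with probability at most $(\tr Y)^B$. It follows that $B\err(\sigma_+,\sigma_-)\le-\ln(1-\delta)\le2\delta$, which proves \eqref{eq:onestar}.

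\emph{Step 2: small degree.} Let $m=\lfloor d/3\rfloor$. Let $\pi_\pm$ be concentrated on the vector equal to $\pm2\eps/(\Gamma m)$ on $m$ fixed leaves and zero elsewhere. It is admissible for small $c$. Here $\Fid(\sigma_+,\sigma_-)^2=e^{-16\eps^2T/(\Gamma m)}$, so Fact~\ref{fact:fid} and \eqref{eq:onestar} give
\[
T\ge\frac{\Gamma m(\ell_0-\ln32)}{16\eps^2}=\Omega\Big(\frac{\Lambda d\ell_0}{\eps^2}\Big).
\]
Put $x=d/\ell_0$. The last bound proves the theorem when $x\le x_0$, for any absolute constant $x_0$. From now on, let $x>x_0$, with $x_0$ sufficiently large.

\emph{Step 3: priors for large degree.} Take $X$ and $a$ from Lemma~\ref{lem:prior}, and let $X'=X\one[|X|\le\sqrt x]$. Then $\Pr[X'\ne X]=O(x^{-2})$ and $\E X'\ge3a/4$. Now set
\[
p=\frac1{6d},\qquad m=d^2p=\frac d6,\qquad\upsilon=\frac{4\eps}{a\Gamma m}.
\]
Draw $u_j=\pm\upsilon I_jX_j'$, where the $I_j$ are Bernoulli with mean $p$, the $X_j'$ are copies of $X'$, and all are independent. Consider the event
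\[
\sum_jI_j\le2m,\qquad\sum_jI_jX_j'\ge\frac{am}2,\qquad\sum_jI_j|X_j'|\le2m\,\E|X| .
\]
Each sum has variance $O(m)$ and terms bounded by $\sqrt x$. By Bernstein's inequality, the event fails with probability at most $3e^{-\Omega(m/\sqrt x)}=3e^{-\Omega(\ell_0\sqrt x)}\le3e^{-\ell_0}$. On the event, $u$ has at most $d/3$ nonzero entries, $\pm h(u)\ge2\eps$, and $\|u\|_1=O(\eps/\Lambda)\le1/4$. So the conditioned priors satisfy \eqref{eq:onestar}.

The unconditioned priors give the states $\rho_\pm^{\otimes d^2}$, where
\[
\rho_\pm=(1-p)\ketbra00+p\,\E\ketbra{{\pm sX'}}{{\pm sX'}},\qquad s=\upsilon\sqrt{\Gamma T}.
\]
Conditioning moves each of these states by at most $3e^{-\ell_0}$ in trace distance. Hence, by Fact~\ref{fact:fid},
\begin{equation}\label{eq:fidsmall}
\tfrac14\Fid(\rho_+,\rho_-)^{2d^2}\le11e^{-\ell_0}.
\end{equation}

\emph{Step 4: the fidelity.} Suppose that $s^2\le1/(64\ln x)$. With $\beta=2asp=O(p)$, Lemma~\ref{lem:prior} gives
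\[
\rho_+-\rho_-=\beta\big(\ketbra e0+\ketbra0e\big)+O(px^{-2})
\]
in trace norm. A small rotation accounts for the leading term. Indeed, let $U=\exp(\beta(\ketbra e0-\ketbra0e))$. Since $\|\rho_--\ketbra00\|_1\le2p$,
\[
U\rho_-U^\dagger=\rho_-+\beta\big(\ketbra e0+\ketbra0e\big)+O(p^2).
\]
The squared Bures distance between $\rho_+$ and $U\rho_-U^\dagger$ is therefore $O(p^2+px^{-2})$. The Bures distance between $U\rho_-U^\dagger$ and $\rho_-$ is at most $\|U-I\|_\infty\le\beta$. By the triangle inequality, $1-\Fid(\rho_+,\rho_-)=O(p^2+px^{-2})$. This is at most $1/2$, because $d\ge x>x_0$. Consequently,
\[
\Fid(\rho_+,\rho_-)^{2d^2}\ge\exp\big(-O(d^2p^2+d^2px^{-2})\big)=\exp\big(-O(1+\ell_0/x)\big)=\Omega(e^{-\ell_0/2}).
\]
For large $\ell_0$, this contradicts \eqref{eq:fidsmall}. So $s^2>1/(64\ln x)$, and
\[
T=\frac{s^2}{\Gamma\upsilon^2}=\Omega\Big(\frac{\Lambda d^2}{\eps^2\ln(1+x)}\Big).\qedhere
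\]
\end{proof}

\end{document}
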